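# Online Robust PCA with Inexact Subspace Knowledge: Worst-Case Exponential Error Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified-PCP, due to Zhan and Vaswani, splits a matrix into low-rank and sparse parts with the help of a prior estimate of the column space. Run batch after batch, it tracks a changing subspace exactly if the initial subspace is known exactly. Does a small initial error stay small? We show that in the worst case it does not, for noise-free $n\times n$ batches with randomly located outliers of small density. There are data with a fixed two-dimensional subspace on which an arbitrarily small random initial error grows exponentially to constant size. For bounded rank, condition number $\kappa$, coherence $\mu$ between a large constant and order $n/\log^2n$, and outlier density $O(1/\mu)$, the worst growth factor per batch is of order $\kappa\sqrt\mu$. At constant outlier density, every other solver with the same exactness guarantee also amplifies small errors exponentially, if it passes on only its subspace estimate and reads fewer than $c\log n$ batches at a time. For fixed rank and coherence, $C\log n$ batches suffice to erase the error, with unlimited computation.

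## I. Introduction

Robust Principal Components Analysis (PCA) asks for the low-dimensional subspace underlying a dataset in which some entries are grossly wrong. In [2], [3] it was formulated as the separation of a low-rank matrix $L$ from a sparse matrix $S$, given $M=L+S$. The convex program used there is called principal component pursuit (PCP). Zhan and Vaswani [1] considered the case where part of the column space of $L$ is already known. Their program, modified-PCP, needs incoherence of the right singular vectors only for the unknown part of $L$.

Their main application is online robust PCA, where the subspace found in one batch is the prior for the next. Corollary IV.1 of [1] shows that all batches are then recovered exactly, assuming an error-free initial subspace. In practice that subspace is estimated from data, and the error stability of the scheme is left open in [1, Sec. VII]. There is reason to expect stability, since the vector analogue, modified-CS, has time-invariant error bounds under suitable conditions [4]. We know of no earlier bound, in either direction, for modified-PCP.

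*Contribution:* We show that the exactness of the initial subspace cannot be dropped from that corollary. All our results concern square, noise-free batches and Bernoulli outlier supports, and the lower bounds use constructed data.

1. Modified-PCP can drift away from a subspace that never changes, starting from an arbitrarily small random error (Theorem III.2).
2. At rank $r$, one batch multiplies the error by $O(r\kappa\sqrt\mu)$. At rank two, for large enough $\mu$ and outlier density $O(1/\mu)$, an error in a single row attains this order. It does so on data that plain PCP recovers exactly (Theorem III.3).
3. Changing the solver does not help. The exactness guarantee itself forces exponential growth of small errors, for any solver that sees only the previous subspace and a short window of batches. For fixed rank, coherence and small outlier density, the critical window has length of order $\log n$ (Theorem IV.2). In that setting the least possible amplification over all estimators is $n^{\Theta(\log\kappa)}$ for $\kappa\ge2$ (Corollary IV.3).

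**Notation.** We write $X^*$ for the transpose. The operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$, while $\|\cdot\|_1$, $\|\cdot\|_6$ and $\|\cdot\|_\infty$ are entrywise. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. A *basis matrix* has orthonormal columns, and we often identify it with its range. The subspace error is $\mathrm{SE}(G,P)=\|GG^*-PP^*\|$. A *sign vector* is an element of $\{\pm1\}^n$. Unless stated otherwise, $c,C,n_0$ are positive numerical constants, which we have not optimized.

## II. Problem definition and the online algorithm

### A. Problem Definition

We observe $n\times n$ matrices
$$M_j=L_j+S_j,\qquad j=1,\dots,J.$$
Let $P_j$ be a basis matrix for the column space of $L_j$, let $P_0$ be the initial subspace, and let $r_j$ be the dimension of $P_j$. We use the subspace change model of [1], [5]: $P_j$ is the direct sum of a subspace of $P_{j-1}$ and a subspace orthogonal to $P_{j-1}$. The new part of $L_j$ has the reduced SVD
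$$L_{j,\rm new}:=(I-P_{j-1}P_{j-1}^*)L_j=U_{j,\rm new}\Sigma_{j,\rm new}V_{j,\rm new}^*.$$
The condition number of $L_j$ is the ratio of its largest and smallest nonzero singular values.

The outliers are $S_j=\mathcal P_{\Omega_j}E_j$. The matrices $E_j$ are arbitrary but fixed, and the sets $\Omega_j$ contain each index independently with probability $\rho$. This is the Bernoulli model in which the proof in [1] is carried out. Every result below holds for every choice of the $E_j$.

### B. Online Modified-PCP

Let $\lambda=1/\sqrt n$. After its unpenalized variable is eliminated, modified-PCP with prior $G$ returns a minimizer $\hat L$ of
$$\Phi_G(X):=\|(I-GG^*)X\|_*+\lambda\|M-X\|_1. \tag{1}$$

The online algorithm starts from an $r_0$-dimensional estimate $\hat P_0$. At step $j$ it takes any minimizer $\hat L_j$ of (1), with $M=M_j$ and $G=\hat P_{j-1}$. It lets $\hat P_j$ consist of the top $r_j$ left singular vectors of $\hat L_j$. In our examples $\hat L_j$ has rank exactly $r_j$, so they also apply to the untruncated rule in [1].

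We write $\zeta_j=\mathrm{SE}(\hat P_j,P_j)=\sin\Theta_j$, where $\Theta_j$ is the largest principal angle.

## III. Instability Result

### A. Assumptions

**Assumption III.1** ($\mathcal A(r,\mu)$). The sequence follows the subspace change model, all $r_j\le r$, and for every $j\ge1$,
$$\max_i\|[P_{j-1}\ U_{j,\rm new}]^*e_i\|^2\le\frac\mu n,\qquad \max_i\|V_{j,\rm new}^*e_i\|^2\le\frac\mu n,\qquad \|U_{j,\rm new}V_{j,\rm new}^*\|_\infty\le\frac{\sqrt\mu}{n}. \tag{2}$$

Our $\mu$ absorbs the rank factor of the usual coherence parameter. Put $\mu_n=\rho_r n/\log^2n$, where $\rho_r$ is a small numerical constant as in [1]. For $\mu=\mu_n$, (2) is exactly conditions (8)–(10) of [1]. A smaller $\mu$ gives a stronger assumption.

### B. Main Result

**Theorem III.2** (fixed subspace). *Let $n\ge n_0$, $\rho\le c$ and $\kappa\ge28$. There are an $n\times2$ basis matrix $P$ and a sequence satisfying $\mathcal A(2,4)$, with $P_j=P$ for all $j$ and condition numbers at most $\kappa$, for which the following holds.*

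*Fix $\epsilon>0$. Let $Z$ be a uniformly random $n\times2$ basis matrix orthogonal to $P$, and start from $\hat P_0=(P+\epsilon Z)/\sqrt{1+\epsilon^2}$. With probability at least $1-o(1)-Jn^{-10}$,*
$$\max_{0\le j\le J}\zeta_j\ \ge\ \min\{c_1,\ (\kappa/14)^J\zeta_0\}.$$
*Here $c_1>0$ is a numerical constant, and the $o(1)$ term depends only on $n$.*

**Theorem III.3** (growth rate). *Let $n\ge n_0$, $1\le\mu\le\mu_n$ and $\kappa\ge1$.*

*(a) Let $\rho\le c$. Suppose that $\mathcal A(r,\mu)$ holds and all condition numbers are at most $\kappa$. With probability at least $1-22Jn^{-10}$, for every $\hat P_0$ and every $j\le J$,*
$$\zeta_j\le640\,r\kappa\sqrt\mu\;\zeta_{j-1}.$$

*(b) Let $\mu\ge400^2$ and $\rho\le c/\mu$. There are a number $K\ge\max\{2,\kappa\sqrt\mu/400\}$ and a sequence satisfying $\mathcal A(2,\mu)$, with all condition numbers equal to $\kappa$, that have two properties.*

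- *Each $L_j$ also satisfies (2) with an empty prior, which is the hypothesis for PCP.*
- *For every $\epsilon>0$ with $K^J\epsilon\le\mu^{-1/2}$, there is a $\hat P_0$ such that, with probability at least $1-Jn^{-10}$, every minimizer is unique and*
$$\tan\Theta_j=K^j\epsilon,\qquad 0\le j\le J.$$

*Proof:* See Section V and Appendix C.

### C. Discussion w.r.t. PCP

With $\zeta_0=0$, part (a) gives back the exact recovery statement of [1]. Part (b) shows that its dependence on $\kappa$ and $\mu$ is optimal up to a constant. In particular, take $\kappa=1$ and let $\mu$ and $\rho$ be suitable constants. PCP then recovers every batch exactly with high probability. Modified-PCP, given a prior of accuracy $\epsilon$, has constant error after $O(\log(1/\epsilon))$ batches.

The two examples complement each other. In Theorem III.3(b) the data meet all the conditions for PCP, but the initial error lies in one row. In Theorem III.2 the error is random, but one direction of the subspace appears in only one column of each batch. The conditions for PCP exclude such data. The weaker conditions (2) admit them.

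## IV. Other online solvers

One might hope to remove the instability by replacing (1) with a better program. The next theorem shows that the guarantee is itself the obstacle.

**Definition IV.1.** A *solver with window $\tau$* is a possibly randomized map from a subspace and $\tau$ batches to a subspace. It is *$\delta$-exact* if, for every sequence satisfying $\mathcal A(2,\mu)$ and all $E_j$, it maps $(P_0,M_1,\dots,M_\tau)$ to $P_\tau$ with probability at least $1-\delta$. It is run recursively by giving it its last output and the next $\tau$ batches.

For $\mu\le\mu_n$ and $\rho\le c$, modified-PCP is a $22n^{-10}$-exact solver with window one.

**Theorem IV.2.**

*(a) Let $n\ge n_0$, $\mu\ge8$, $0<\rho<1$, $\kappa>1$ and $K=(\kappa+\kappa^{-1})/2$. There is a sequence satisfying $\mathcal A(2,8)$, with all condition numbers equal to $\kappa$, that has the following property. Whenever $0<K^{T\tau}\epsilon\le\sqrt{\mu/(2n)}$, there is a $\hat P_0$ from which every $\delta$-exact solver with window $\tau$, run recursively, gives*
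$$\tan\Theta_{t\tau}=K^{t\tau}\epsilon,\qquad t=0,\dots,T,$$
*with probability at least $1-T\delta\rho^{-\tau}$.*

*(b) Fix $r,\mu\ge1$. Let $\rho\le c/(r\mu)$, $n\ge n_0(r,\mu)$ and $\tau_0=\lfloor(8r+48)\log n\rfloor+1$. There is a rule, using no prior, that under $\mathcal A(r,\mu)$ recovers $L_{\tau_0}$ from $M_1,\dots,M_{\tau_0}$ with probability at least $1-(\tau_0+1)n^{-10}$.*

We do not claim that the rule in (b) is efficient. For $\delta=n^{-9}$ and $\tau\le4\log n/\log(1/\rho)$, the probability in (a) is at least $1-Tn^{-5}$. So for fixed $r$, $\mu$ and small $\rho$, the critical window has order $\log n$. For solvers with the full guarantee of [1], we have $\mu=\mu_n$, and the growth continues up to errors of order $1/\log n$.

The same argument covers estimators with unlimited memory.

**Corollary IV.3.** *Fix $r\ge2$, $\mu\ge8$ and $0<\rho\le c/(r\mu)$, and let $\kappa\ge2$. Consider estimators that compute $\hat P_j$ from $\hat P_0,M_1,\dots,M_j$ and the dimensions $r_0,\dots,r_j$. Call $\Lambda$ achievable if some such estimator ensures*
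$$\max_{j\le n}\zeta_j\le\Lambda\zeta_0$$
*with probability at least $1-n^{-8}$, for each $\hat P_0$, all $E_j$, and each sequence satisfying $\mathcal A(r,\mu)$ with condition numbers at most $\kappa$. For large $n$, the infimum $\Lambda^\star$ of the achievable values obeys*
$$n^{c'\log\kappa}\le\Lambda^\star\le n^{C'\log\kappa},$$
*where $c',C'>0$ depend only on $r,\mu,\rho$.*

The proof is in Appendix F. In particular, no estimator has an amplification bound that is polynomial in $n$ and $\kappa$.

*Discussion w.r.t. ReProCS.* ReProCS [5] and its successor NORST [6] do tolerate an inexact initial subspace. The guarantee in [6] assumes independent, bounded coefficients along all directions, old as well as new. Theorem IV.2(a) shows that a short-window exact solver needs some assumption beyond (2).

*Discussion w.r.t. other instability results.* Krahmer and Stöger [7] proved dimension-dependent noise amplification for a single nuclear norm program. Balcan and Zhang [8] bounded the propagation of basis errors in life-long matrix completion with adaptive sampling. Neither work treats the recursion studied here.

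Two earlier ideas are related to Theorem IV.2(a). The principle that accurate recovery can force instability appears for general inverse problems in [9]. The competition between the growth $K^\tau$ and the probability $\rho^\tau$ resembles that in Kalman filtering with lost observations [10].

## V. Proof of the theorems: main lemmas

### A. Two Lemmas

Write $a(H)=\lambda\|\mathcal P_{\Omega^c}H\|_1$ and $\xi=C_0\sqrt{\rho+(\log n)/n}$, for a large numerical constant $C_0$.

**Lemma V.1.** *Let $\rho\le1/5$ and $S=\mathcal P_\Omega E$. With probability at least $1-n^{-10}$, every row and column of $\Omega$ has at most $\xi^2n$ elements, and for all $H$,*
$$\lambda(\|S-H\|_1-\|S\|_1)\ge\tfrac34a(H)-\xi\|H\|_*. \tag{3}$$

On this event we call $S$ *regular*. The event does not involve the prior, so the dependence of $\hat P_{j-1}$ on the data causes no difficulty.

**Lemma V.2.** *Suppose that $\Phi_P(L+H)-\Phi_P(L)\ge\gamma\|H\|$ for all $H$, where $\gamma>0$. Let $G$ and $P$ have the same dimension, at most $r$, and let $\zeta=\mathrm{SE}(G,P)\le\gamma/(4r)$. Then every minimizer $\hat L$ of $\Phi_G$ satisfies $\|\hat L-L\|\le8r\zeta\|L\|/\gamma$.*

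The proofs are in Appendices A and B.

### B. Proof Architecture

Each example has batches of the form $ph^*+qv^*$, where $p$ and $q$ make an angle $\theta$, the vector $h$ is sparse, and $v$ is dense. There are three steps.

- (a) The solver recovers $q$ exactly from the data.
- (b) The solver takes $p$ largely from the prior, because an error in $p$ affects so few entries that it passes for outliers.
- (c) The estimated plane is then correct at $q$ and wrong by about $\epsilon$ at $p$. Hence it is wrong by about $\epsilon/\sin\theta$ in the direction orthogonal to $q$. We use that direction as the next $p$.

The main tool for the first two steps is Lemma V.3. For a general solver it is replaced by a conditioning argument.

### C. Basic Facts and Definitions

A matrix $Y$ is a subgradient of the nuclear norm at $N=U\Sigma V^*$ (reduced SVD) if and only if $\|Y\|\le1$ and $\langle Y,N\rangle=\|N\|_*$. In that case $YV=U$ and $Y^*U=V$. For unit vectors $u,v$ and $\sigma\ge0$,
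$$\|\sigma uv^*+N\|_*\ge\sigma+u^*Nv+\|(I-uu^*)N(I-vv^*)\|_*. \tag{4}$$
For subspaces of equal dimension, $\mathrm{SE}(G,P)=\|(I-GG^*)P\|=\|(I-PP^*)G\|$.

A vector is *$(b,\eta)$-flat* if it equals $w'+w''$ with $\|w'\|_\infty\le b/\sqrt n$ and $\|w''\|\le\eta$.

Let $m$ be the least odd integer with $m\ge n/4$. Let $g_1,g_2,g_3$ be the normalized indicators of three disjoint $m$-element subsets of $\{2,\dots,n\}$, and let $\mathcal W$ be their span. Then $e_1\perp\mathcal W$, and unit vectors in $\mathcal W$ have entries of size at most $2/\sqrt n$.

### D. A Sharp Minimum Inequality

**Lemma V.3.** *Let $S$ be regular and $\sigma\ge0$. Let $u,v,f$ be unit vectors with $\|f\|_\infty\le2/\sqrt n$ and $s:=\langle v,f\rangle>0$. Let $B=I-\sum_{i=1}^3w_iw_i^*$ be positive semidefinite, and put $w_4=Bu$. Suppose that $w_1,\dots,w_4$ are $(b,\eta)$-flat, where $b\ge2$ and $b\|v\|_\infty\le1/4$. Then, for all $H$,*
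$$\|\sigma uv^*+BH\|_*-\sigma+\lambda(\|S-H\|_1-\|S\|_1)\ \ge\ \Big(\frac{s}{10b}-3(b\xi+\eta)\Big)\|H\|_*. \tag{5}$$

*Proof.* Put $a=a(H)$ and $\beta=b\xi+\eta$. Let $w=w'+w''$ be $(b,\eta)$-flat. Cauchy–Schwarz in each column gives $\|w'^*\mathcal P_\Omega H\|\le b\xi\|H\|_F$. Bounding the part outside $\Omega$ entrywise, we get
$$\|w^*H\|\le ba+\beta\|H\|_*,\qquad |w^*Hv|\le\tfrac14a+\beta\|H\|_*. \tag{6}$$
The same argument on rows gives $\|Hf\|\le ba+\beta\|H\|_*$.

Let $A=(I-uu^*)B$ and $R=AH(I-vv^*)$. By (3), (4) and the second bound in (6) for $w_4$, the left side of (5) is at least
$$\|R\|_*+\tfrac12a-2\beta\|H\|_*. \tag{7}$$

Next, $AH=AHvv^*+R$, and so $AHf=sAHv+Rf$. Since $\|A\|\le1$ and $s\le1$, this gives
$$s\|AH\|_*\le\|Hf\|+2\|R\|_*.$$
Also $I-A=\sum_{i\le3}w_iw_i^*+uw_4^*$, and $\|w_i\|\le1$. Therefore
$$s\|H\|_*\le\sum_{i=1}^4\|w_i^*H\|+\|Hf\|+2\|R\|_*\le5ba+2\|R\|_*+5\beta\|H\|_*.$$
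Dividing by $10b$ gives $\|R\|_*+a/2\ge(s-5\beta)\|H\|_*/(10b)$. Substituting in (7) proves (5). ∎

### E. Construction for a Fixed Subspace

Let $P=[g_1\ g_2]$, $\theta=\arcsin(7/\kappa)$ and $g(\phi)=g_1\cos\phi+g_2\sin\phi$. Define
$$q_j=g\big(\phi+j(\tfrac\pi2-\theta)\big),\qquad p_j=g\big(\phi+j(\tfrac\pi2-\theta)+\theta\big).$$
Then $\langle p_j,q_j\rangle=\cos\theta$ and $p_{j+1}\perp q_j$. Since $m$ is odd, no sign vector is orthogonal to $g_1$. Hence, avoiding countably many values, we can fix $\phi$ so that no sign vector is orthogonal to any $q_j$.

Let $f$ be the normalized indicator of $\{2,\dots,n\}$, and set
$$L_j=p_je_1^*+\tfrac16q_jf^*.$$
There are no new directions, so $\mathcal A(2,4)$ holds. The singular values satisfy $\sigma_1^2\le37/36$ and $\sigma_1\sigma_2=\frac16\sin\theta$. Thus the condition number is at most $7/\sin\theta=\kappa$.

The range of $Z$ is distributed as that of $(I-PP^*)\Gamma$, with $\Gamma$ a standard Gaussian $n\times2$ matrix. Apply the uniform law of large numbers over unit vectors $\alpha\in\mathbb R^2$. The empirical absolute moments of $\Gamma\alpha$ of orders $1,2,6$ converge to $\sqrt{2/\pi},1,15$. Moreover $\|PP^*\Gamma\alpha\|_\infty\le2\|P^*\Gamma\|/\sqrt n\to0$ in probability. So with probability $1-o(1)$, every unit vector $z$ in the range of $Z$ satisfies
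$$\|z\|_1\le0.85\sqrt n,\qquad\|z\|_6\le2n^{-1/3}. \tag{8}$$
Let $\mathcal E$ be the range of $[P\ Z]$.

**Lemma V.4.** *There are numerical constants $C_1$ and $0<c_1\le1/(20C_1)$ with the following property. Let $n\ge n_0$ and $\rho\le c$, let $S_j$ be regular, and let (8) hold. Let $G\subset\mathcal E$ be a plane such that*

- *no sign vector is orthogonal to $G$;*
- *$q_j\notin G$;*
- *$\operatorname{dist}(p_j,G)=\mathrm{SE}(G,P)=:\zeta\le c_1$.*

*Then every minimizer of $\Phi_G$ for $M_j$ has the form $xe_1^*+\frac16q_jf^*$, where*
$$x\in\mathcal E,\qquad\|x-p_j\|\le C_1\zeta,\qquad\operatorname{dist}(x,P)\ge0.6\,\zeta.$$

The proof is in Appendix D.

*Proof of Theorem III.2.* Assume that (8) holds, that all $S_j$ are regular, and that $\zeta_j<c_1$ for all $j\le J$. Almost surely no sign vector is orthogonal to $\hat P_0$. Every unit vector of $P$ is at distance $\zeta_0>0$ from $\hat P_0$. So Lemma V.4 applies at step 1.

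Suppose that it applies at step $j$. Then $\hat P_j=\operatorname{span}(x,q_j)$. This plane contains $x-q_j\cos\theta$, whose norm is at most $\sin\theta+C_1\zeta_{j-1}$. Hence
$$\zeta_j\ge\frac{0.6\,\zeta_{j-1}}{\sin\theta+C_1\zeta_{j-1}}\ge\min\Big\{\frac{\zeta_{j-1}}{2\sin\theta},\ \frac1{10C_1}\Big\}.$$
Since $\zeta_j<c_1$, we conclude that $\zeta_j\ge(\kappa/14)\zeta_{j-1}$.

The plane $\hat P_j$ lies in $\mathcal E$ and contains $q_j$, so no sign vector is orthogonal to it. As $(q_j,p_{j+1})$ is an orthonormal basis of $P$,
$$\operatorname{dist}(p_{j+1},\hat P_j)=\zeta_j,\qquad\operatorname{dist}(q_{j+1},\hat P_j)=\zeta_j\cos\theta>0.$$
The lemma therefore applies at step $j+1$, and induction completes the proof. ∎

### F. Construction of a Shadow Sequence

Fix $0<\theta\le\psi\le\pi/2$ and $1\le k\le n/2$. Let $h$ and $f$ be the normalized indicators of $\{1,\dots,k\}$ and of its complement. Put $v=-h\cos\psi+f\sin\psi$.

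Start from $(p_1,q_0,u_1)=(g_1,g_2,g_3)$, and define
$$q_j=p_j\cos\theta+u_j\sin\theta,\qquad p_{j+1}=p_j\sin\theta-u_j\cos\theta,\qquad u_{j+1}=q_{j-1}.$$
Each triple $(p_{j+1},q_j,u_{j+1})$ is an orthonormal basis of $\mathcal W$, and
$$p_j=p_{j+1}\sin\theta+q_j\cos\theta. \tag{9}$$
The true data are
$$L_j=p_jh^*+q_jv^*,\qquad P_j=\operatorname{span}(p_{j+1},q_j).$$
At step $j$ the direction $q_{j-1}$ is replaced by $u_j\perp P_{j-1}$, and $L_{j,\rm new}=\sin\theta\,u_jv^*$. In the expansion
$$2L_j=(p_j+q_j)(h+v)^*+(p_j-q_j)(h-v)^*,$$
the two left factors are orthogonal, and so are the two right factors. The singular values of $L_j$ are thus $2\cos\frac\theta2\sin\frac\psi2$ and $2\sin\frac\theta2\cos\frac\psi2$. The condition number is
$$\kappa=\cot(\theta/2)\tan(\psi/2). \tag{10}$$

Put $K=1/\sin\theta$ and $\epsilon_j=K^j\epsilon$. The *shadow sequence* is
$$L_j'=L_j+\epsilon_{j-1}e_1h^*,\qquad P_j'=\operatorname{span}(p_{j+1}+\epsilon_je_1,\ q_j).$$
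It has three properties.

- **(S1)** By (9), the column space of $L'_j$ is $\operatorname{span}(p_j+\epsilon_{j-1}e_1,q_j)=P'_j$. The largest angle between $P'_j$ and $P_j$ has tangent $\epsilon_j$.
- **(S2)** Both $p_j+\epsilon_{j-1}e_1$ and $q_j$ are orthogonal to $q_{j-1}$, so the shadow follows the subspace change model. Its new part is a positive multiple of $u'_jv^*$, for a unit vector $u'_j\in P'_j$.
- **(S3)** The space $P'_{j-1}+P'_j$ is spanned by the orthogonal vectors $q_{j-1}$, $q_j$ and $p_{j+1}+\epsilon_je_1$. Each of its unit vectors therefore equals $w+te_1$, with $w\in\mathcal W$, $\|w\|\le1$ and $|t|\le\epsilon_j$.

We take $\hat P_0=P'_0$ and show that the solver follows the shadow.

*Proof of Theorem III.3(b).* Take $k=\lceil4n/\mu\rceil$ and $s=\sin\psi=200/\sqrt\mu\le1/2$, and define $\theta$ by (10). Then $K\ge1/s\ge2$, and
$$K\ge\tfrac12\cot(\theta/2)=\tfrac\kappa2\cot(\psi/2)\ge\frac{\kappa}{2s}=\frac{\kappa\sqrt\mu}{400}.$$
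The rows of $[g_1\ g_2\ g_3]$ have squared norm at most $4/n$, and those of $[h\ f]$ at most $\mu/(4n)$. With Cauchy–Schwarz this gives (2), both with the prior $P_{j-1}$ and with an empty prior.

Suppose that $S_j$ is regular and $G=\hat P_{j-1}=P'_{j-1}$. By (S2) and (S3), Lemma V.3 applies with $B=I-GG^*$, $u=u'_j$, $b=2$ and $\eta=\epsilon_j$. Here $2\|v\|_\infty\le\sqrt{\mu/n}\le1/4$ for large $n$.

The matrix $M_j-L'_j$ differs from $S_j$ in $k$ entries. Using it in place of $S_j$ lowers the left side of (5) by at most $2\lambda\sqrt k\|H\|_F$. Hence
$$\Phi_G(L'_j+H)-\Phi_G(L'_j)\ge\Big(\frac s{20}-6\xi-3\epsilon_j-2\sqrt{k/n}\Big)\|H\|_*.$$
Since $\rho\le c/\mu$ and $\mu\le\mu_n$, we have $\xi\le1/(3\sqrt\mu)$ for large $n$. Also $k/n\le5/\mu$. The bracket is therefore at least $(10-2-3-4.5)/\sqrt\mu>0$.

So $L'_j$ is the unique minimizer, and $\hat P_j=P'_j$. Induction, (S1) and Lemma V.1 finish the proof. ∎

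*Proof of Theorem IV.2(a).* Take $k=1$, $\psi=\pi/2$ and $\cot(\theta/2)=\kappa$. Then $h=e_1$, $v=f$ and $K=(\kappa+\kappa^{-1})/2$. The true sequence satisfies $\mathcal A(2,8)$. By (S2), (S3) and $\epsilon_j\le\sqrt{\mu/(2n)}$, the shadow satisfies $\mathcal A(2,\mu)$ up to time $T\tau$.

Fix a window. For each batch $j$ in it, condition on the indicator $\chi_j$ of the event $(1,1)\in\Omega_j$. Let $E'_j$ be $E_j$ with its $(1,1)$ entry replaced by $\chi_j(E_j)_{11}-\epsilon_{j-1}$. Then
$$M_j=L'_j+\mathcal P_{\Omega_j\cup\{(1,1)\}}E'_j.$$
Thus, given $\chi$, the batches are distributed as shadow data with the fixed outlier values $E'_j$, conditioned on all $\tau$ supports containing $(1,1)$. That event has probability $\rho^\tau$.

Give the solver the shadow subspace at the start of the window. By exactness, it fails to return the shadow subspace at the end with conditional probability at most $\delta\rho^{-\tau}$. Now average over $\chi$ and take a union bound over the $T$ windows. Induction and (S1) give the result. ∎

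## VI. Conclusions

We asked whether online modified-PCP keeps a small initial error small under the assumptions that make it exact. It does not, even for a fixed subspace, and for bounded rank we found the order of its worst growth factor. At constant outlier density, exponential growth is shared by every exact solver that passes on only a subspace and uses a window shorter than $c\log n$.

Three questions remain open. The first is the optimal dependence on $r$ in Theorem III.3(a). The second is whether the rate in Theorem III.3(b) holds at constant outlier density when $\mu$ grows. The third is whether Theorem IV.2(b) has an efficient counterpart for growing rank.

## Appendix

### A. Proof of Lemma V.1

The row and column counts follow from Bernstein's inequality and a union bound.

Let $N=\mathcal P_\Omega\operatorname{sgn}E-\rho\operatorname{sgn}E$. Its entries are independent, centered, bounded by one, and of variance at most $\rho$. For such a matrix, [11, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation, gives
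$$\mathbb P(\|N\|\ge C\sqrt{\rho n}+t)\le Cne^{-t^2/C}.$$
So for large $C_0$, we have $\lambda\|N\|\le\frac45\xi$ with probability at least $1-n^{-10}/2$.

By convexity,
$$\|S-H\|_1-\|S\|_1\ge\|\mathcal P_{\Omega^c}H\|_1-\langle\mathcal P_\Omega\operatorname{sgn}E,H\rangle.$$
Substitute $\mathcal P_\Omega\operatorname{sgn}E=(N+\rho\mathcal P_{\Omega^c}\operatorname{sgn}E)/(1-\rho)$. Since $\rho\le1/5$, this gives (3). ∎

### B. Proof of Lemma V.2

The matrix $GG^*-PP^*$ has rank at most $2r$ and norm $\zeta$. Hence $|\Phi_G(X)-\Phi_P(X)|\le2r\zeta\|X\|$ for all $X$. With $H=\hat L-L$, the inequality $\Phi_G(\hat L)\le\Phi_G(L)$ yields
$$\gamma\|H\|\le2r\zeta(2\|L\|+\|H\|).$$
Since $2r\zeta\le\gamma/2$, the claim follows. ∎

### C. Proof of Theorem III.3(a)

Fix $j$, drop it from the notation, and write $P=P_{j-1}$. Let $\Pi$ be the space of matrices $[P\ U_{\rm new}]Y_1^*+Y_2V_{\rm new}^*$. We use the dual certificate of [1], which adapts that of [2]. Turning such a certificate into an error bound is a standard step, used for PCP in [12].

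**Lemma A.1** ([1, Sec. V-F, Lemmas V.8 and V.9]). *There is a numerical constant $\rho_s>0$ with the following property. Let (2) hold with $\mu\le\mu_n$, and let $n\ge n_0$. Let $\Xi$ have independent symmetric signs on a Bernoulli$(\rho_s)$ support $\Omega'$. With probability at least $1-22n^{-10}$, we have $\|\mathcal P_{\Omega'}\mathcal P_\Pi\|\le1/2$, and there are $W,F,D$ with*
$$U_{\rm new}V_{\rm new}^*+W=\lambda(\Xi+F+\mathcal P_{\Omega'}D),$$
$$\mathcal P_\Pi W=0,\quad\|W\|\le\tfrac9{10},\quad\mathcal P_{\Omega'}F=0,\quad\|F\|_\infty\le\tfrac9{10},\quad\|\mathcal P_{\Omega'}D\|_F\le\tfrac14.$$

For $\rho\le\rho_s/2$, couple the two models entrywise so that $\Xi=\operatorname{sgn}S$ on the support of $S$, as in [2, Theorem 2.3]. Put $a'=\lambda\|\mathcal P_{\Omega'^c}H\|_1$, $H_\Pi=\mathcal P_\Pi H$ and $H_\perp=H-H_\Pi$. The subgradient inequalities give
$$\begin{aligned}\Phi_P(L+H)-\Phi_P(L)&\ge\|H_\perp\|_*+a'+\langle U_{\rm new}V_{\rm new}^*-\lambda\Xi,H\rangle\\&\ge\tfrac1{10}(\|H_\perp\|_*+a')-\tfrac\lambda4\|H\|_F.\end{aligned}$$

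By (2), $\|H_\Pi\|_\infty\le\sqrt{2\mu/n}\,\|H_\Pi\|_F$. Splitting $\|H_\Pi\|_F^2=\langle H_\Pi,H\rangle$ over $\Omega'^c$ and $\Omega'$ gives
$$\|H_\Pi\|_F\le\sqrt{2\mu}\,a'+\tfrac12\|H\|_F.$$
Hence $\|H\|_F\le3\sqrt\mu\,(a'+\|H_\perp\|_*)$. As $\mu\le n/900$ for large $n$, the hypothesis of Lemma V.2 holds with $\gamma=1/(40\sqrt\mu)$.

If $\zeta_{j-1}>\gamma/(4r)$, the claimed bound exceeds one and is trivial. Otherwise Lemma V.2 gives $\|\hat L-L\|\le320r\sqrt\mu\,\zeta_{j-1}\|L\|$. By Weyl's inequality,
$$\zeta_j\,\sigma_{r_j}(L)\le\|(I-\hat P_j\hat P_j^*)L\|\le2\|\hat L-L\|.$$
A union bound over $j$ completes the proof. ∎

### D. Proof of Lemma V.4

Drop the index $j$. Let $X$ be a minimizer, $x=Xe_1$ and $Q=I-GG^*$. A subscript 2 on a matrix will mean that its first column is set to zero.

By (8), unit vectors in $\mathcal E$ have $\ell_6$ norm at most $4n^{-1/3}$. Any $w$ with $\|w\|_6\le12n^{-1/3}$ is $(b,12^3/b^2)$-flat, because its entries above $b/\sqrt n$ have total squared size at most $\|w\|_6^6n^2/b^4$. Fix $b=10^6$ and $\eta=12^3/b^2$. For small $\rho$ and large $n$, the constant in (5) with $v=f$ is then at least $\gamma:=1/(20b)$.

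**Step 1: $x$ is close to $p$.** Apply Lemma V.3 with $B=I-PP^*$, $\sigma=0$ and $u=g_1$. It gives $\Phi_P(L+H)-\Phi_P(L)\ge\gamma\|H\|_*$. Since $\|L\|\le2$, Lemma V.2 gives $\|x-p\|\le C_1\zeta$, with $C_1=32/\gamma$ and $c_1=1/(20C_1)$.

**Step 2: the other columns are exact.** By optimality, there is a matrix $Y=QY$ with
$$\|Y\|\le1,\quad\langle Y,QX\rangle=\|QX\|_*,\quad\|Y\|_\infty\le\lambda,\quad\langle Y,M-X\rangle=\lambda\|M-X\|_1.$$
Put $y=Ye_1$ and
$$B=(Q-yy^*)^{1/2}=Q-\frac{yy^*}{1+\sqrt{1-\|y\|^2}}.$$

From $YY^*\preceq Q$ we get $Y_2Y_2^*\preceq B^2$. So $Y_2$ is $B$ times a contraction, and $\langle Y_2,L_2\rangle\le\|BL_2\|_*$.

Conversely, let $O$ be any contraction with zero first column. The matrix $ye_1^*+BO$ is a contraction with columns in the range of $Q$. Its inner product with $X$ is therefore at most $\|QX\|_*=\langle Y,X\rangle$. Maximizing over $O$ gives $\|BX_2\|_*\le\langle Y_2,X_2\rangle$.

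The condition on the $\ell_1$ term holds entry by entry. Together these facts give
$$\|BX_2\|_*+\lambda\|M_2-X_2\|_1\le\langle Y_2,M_2\rangle\le\|BL_2\|_*+\lambda\|S_2\|_1. \tag{11}$$

Let $z=Qq/\|Qq\|$. This is a unit vector in $\mathcal E$ orthogonal to $G$, so $\|P^*z\|\le\zeta$. By (8),
$$|\langle y,z\rangle|\le\lambda\|z\|_1\le0.85+\zeta\le0.9. \tag{12}$$
Thus $\|Bz\|^2=1-\langle y,z\rangle^2\ge0.19$. With $u=Bz/\|Bz\|$, the matrix $BL_2$ is a positive multiple of $uf^*$. Moreover,
$$Bu=\frac{z-\langle y,z\rangle y}{\|Bz\|},\qquad\|Bu\|_6\le\frac{5n^{-1/3}}{\sqrt{0.19}}\le12n^{-1/3}.$$
The columns of $G$ and the vector $y$ obey the same $\ell_6$ bound. So Lemma V.3 applies to this $B$ and $u$, with $H=X_2-L_2$. By (11), the left side of (5) is at most zero. Hence $X_2=L_2$.

**Step 3: the first column keeps most of its error.** We now have
$$QX=(Qx)e_1^*+\sigma zf^*,\qquad0<\sigma=\|Qq\|/6\le\zeta/6.$$
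Suppose that $Qx$ were not a multiple of $z$. Then $e_1$ would lie in the row space of $QX$, which forces $\|y\|=1$. Since $\|y\|_\infty\le n^{-1/2}$, the vector $\sqrt n\,y$ would be a sign vector orthogonal to $G$. This is excluded.

Therefore $Qx=tz$ for some $t$, and in particular $x\in\mathcal E$. Now $QX=z(te_1+\sigma f)^*$ has rank one, so $\langle y,z\rangle=t/\sqrt{t^2+\sigma^2}$. By (12), $|t|\le2.1\sigma\le0.35\zeta$. Finally,
$$0.65\,\zeta\le\|Q(p-x)\|\le\operatorname{dist}(x,P)+\zeta\|p-x\|\le\operatorname{dist}(x,P)+0.05\,\zeta.\qquad∎$$

### E. Proof of Theorem IV.2(b)

The *weight* of a vector is its number of nonzero entries. By (2), a nonzero vector in the range of $[P_{j-1}\ U_{j,\rm new}]$, or of $V_{j,\rm new}$, has weight at least $n/\mu$.

**Step 1: learning a code.** Assume that all $S_j$ are regular. Our hypotheses give $(2r+1)\xi^2<1/(2\mu)$. For $2\le j\le\tau_0$, the matrix $[L_{j-1}\ L_j]$ has rank at most $2r$, so its kernel is spanned by vectors of weight at most $2r+1$.

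For a vector $x$ of such weight, $[S_{j-1}\ S_j]x$ has weight less than $n/(2\mu)$. Hence $x$ lies in the kernel if and only if $[M_{j-1}\ M_j]x$ has weight less than $n/(2\mu)$. The data thus determine the linear code
$$\mathcal C=\{(z_1,\dots,z_{\tau_0}):\ (z_{j-1},z_j)\text{ is in the row space of }[L_{j-1}\ L_j]\text{ for }2\le j\le\tau_0\}.$$
Every row of $[L_1\cdots L_{\tau_0}]$ belongs to $\mathcal C$. The rule replaces each row of $[M_1\cdots M_{\tau_0}]$ by a nearest codeword in Hamming distance, and outputs the last block.

**Step 2: structure of the code.** Suppose that a codeword has $z_{j-1}=0$ and $z_j\ne0$. Then $z_j=L_j^*\phi$ for some $\phi\perp P_{j-1}$. So $z_j$ lies in the range of $V_{j,\rm new}$ and has weight at least $n/\mu$.

Put $t=(2r+12)\log n$ and $\ell=4\tau_0t$. For large $n$ we have $(r+1)\ell<n/\mu$. Call a codeword *light* if its weight is at most $\ell$. Two consequences follow.

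- A light codeword with nonzero last block has no zero block. Its weight is therefore at least $\tau_0>4t$.
- The span $\mathcal C_0$ of the light codewords has dimension at most $r$. Otherwise some nonzero combination of $r+1$ of them would have zero first block and weight less than $n/\mu$.

**Step 3: decoding.** Let $\mathcal O$ be the set of positions, in a given row, that belong to the sets $\Omega_j$. For a fixed set $\mathcal T$ and $\rho\le1/8$, we have $\mathbb E\,e^{|\mathcal T\cap\mathcal O|}\le e^{|\mathcal T|/4}$. So, except with probability $e^{-t}$,
$$|\mathcal T\cap\mathcal O|\le|\mathcal T|/4+t. \tag{13}$$

In a subspace of $\mathbb R^N$ of dimension at most $r$, the zero set of a vector is determined by at most $r$ of its elements. There are thus at most $(N+1)^r$ supports, which is at most $n^{2r}$ for $N\le n\tau_0$. With probability at least $1-n^{-10}$, therefore, (13) holds in all $n$ rows, for all supports in $\mathcal C_0$ and in the row spaces of the $L_j$.

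Take a codeword of weight $w$ with nonzero last block. If it is light, at most $w/4+t<w/2$ of its support lies in $\mathcal O$. If it is not light, summing (13) over the blocks gives the bound $w/4+\tau_0t<w/2$.

In both cases, adding this codeword to the true row strictly increases the distance to the observed row. Hence every nearest codeword has the correct last block. Adding the failure probabilities from Lemma V.1 completes the proof. ∎

### F. Proof of Corollary IV.3

For the upper bound, run modified-PCP while $j<\tau_0$. From then on, apply Theorem IV.2(b) to the last $\tau_0$ batches. By Theorem III.3(a), this achieves $\Lambda=(640r\kappa\sqrt\mu)^{\tau_0}$. The total failure probability is below $n^{-8}$ for large $n$.

For the lower bound, use the sequence of Theorem IV.2(a) with condition number $\sqrt\kappa$. For small enough $\epsilon$, the first $n$ batches of its shadow satisfy $\mathcal A(r,\mu)$ and have condition numbers at most $\kappa$. An estimator achieving a finite $\Lambda$, started at $P'_0$, must be exact on shadow data with probability at least $1-n^{-8}$. This is the only property of the solver used in the proof of Theorem IV.2(a).

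Take $T=1$ and $\tau=\lfloor7\log n/\log(1/\rho)\rfloor$ in that proof. On the true data, the estimator returns $P'_\tau$ with probability at least $1-1/n$. Letting $\epsilon\to0$ gives $\Lambda\ge K^\tau$. Here $K=\cosh(\frac12\log\kappa)\ge\kappa^{0.08}$ for $\kappa\ge2$, which proves the claim. ∎

## References

[1] J. Zhan and N. Vaswani, "Robust PCA with partial subspace knowledge," *IEEE Trans. Signal Process.*, 2015; arXiv:1403.1591.

[2] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?," *J. ACM*, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, 2011.

[4] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS-based sparse signal sequence recovery," *IEEE Trans. Inf. Theory*, 2015.

[5] C. Qiu, N. Vaswani, B. Lois and L. Hogben, "Recursive robust PCA or recursive sparse recovery in large but structured noise," *IEEE Trans. Inf. Theory*, 2014.

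[6] P. Narayanamurthy and N. Vaswani, "Nearly optimal robust subspace tracking," arXiv:1712.06061.

[7] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," arXiv:1902.11156.

[8] M.-F. Balcan and H. Zhang, "Noise-tolerant life-long matrix completion via adaptive sampling," arXiv:1612.00100.

[9] N. M. Gottschling, V. Antun, A. C. Hansen and B. Adcock, "The troublesome kernel: On hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems," *SIAM Review*, 2025.

[10] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, 2004.

[11] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[12] Z. Zhou, X. Li, J. Wright, E. J. Candès and Y. Ma, "Stable principal component pursuit," *Proc. IEEE ISIT*, 2010.
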